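# On the Privacy of Min-hash with Public Hash Functions: A Short Proof via Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-hash sketch estimates the Jaccard index of two sets by counting the hash functions under which the sets have the same minimum. Choi, Dachman-Soled, Liang, Liu and Yerukhimovich showed that, in the random oracle model, a semi-honest two-party protocol can release this count without noise and still achieve distributional differential privacy. In their main theorem, the $n$ secret items are drawn uniformly from a universe of size $\Omega(n^4)$, both sets and their intersection have size $\Theta(n)$, and about a ninth of the secret's entropy may leak independently of the hash functions.

We give a short, elementary proof of that theorem. It resamples one hash value and compares the experiment with its reversal. Hoeffding's inequality is the only probabilistic result that we quote. Under the same size and entropy conditions, the proof allows $k\le n$ hash functions, where the original requires $k=o(\sqrt n)$, and it shows that the count is private with $\epsilon=O(k^{-1/12})$ and $\delta=2^{-\Omega(k^{1/4})}$.

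## 1 Introduction

**Min-hash sketch.** A random hash function has the same minimum on two sets $A$ and $B$ with probability $|A\cap B|/|A\cup B|$, the Jaccard index [2]. Two parties can therefore estimate this index by evaluating $k$ public hash functions locally and securely counting the matching minima.

**Motivation.** Once the hash functions are public, the count is a deterministic function of the inputs. Any privacy must come from the adversary's uncertainty about the honest party's set, which is the setting of distributional differential privacy (DDP) [1].

Choi et al. [4] prove DDP for this protocol. Their main result, Theorem 3 of [4], covers a universe of polynomial size. There the adversary can hash every possible item, and leakage can correlate the secret items arbitrarily.

**Theorem 1 (Informal; [4]).** *Let $B\setminus A$ be a uniformly random set of $n$ items outside $A$, in a universe of size $\Omega(n^4)$, and let $A$ and $A\cap B$ have size $\Theta(n)$. Suppose that at most about a ninth of the entropy of $B\setminus A$ leaks, independently of the hash functions. For suitable $k$, the min-hash protocol in the random oracle model is $(\epsilon,\delta)$-DDP against a semi-honest holder of $A$, for any constant $\epsilon>0$ and negligible $\delta$.*

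The proof in [4] occupies two sections and several appendices, and it develops a new chain rule for min-entropy. We ask:

> *Can the privacy of the count be proved directly from the symmetry of the hash functions?*

We show that it can, by proving the following statement, from which Theorem 1 follows.

**Theorem 2 (Informal).** *With the same set and universe sizes, suppose only that $B\setminus A$ is independent of the hash functions and has about $8/9$ of the largest possible min-entropy. For $k\le n$, releasing the count and the full tables of the hash functions is private with $\epsilon=O(k^{-1/12})$ and $\delta=2^{-\Omega(k^{1/4})}$.*

**On resampling one hash value.** Adding an item to $B$ changes the count only slightly. The task is thus to show that, given the hash functions, adjacent counts are almost equally likely.

Suppose that the true count is $c$, and that the adversary considers $c+1$ noticeably less likely than $c$. Resample one hash value of one secret item. The count goes up about as often as it goes down. If the adversary had little reason to suspect that item, its probabilities hardly move. We thus obtain equally common executions in which the count is $c+1$ although the adversary considers $c+1$ less likely than $c$. But the adversary's probabilities are correct, so such executions must be less common. Iterating this comparison shows that the original situation has negligible probability.

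The entropy assumption is used once, to supply many items that the adversary has little reason to suspect.

**Comparison to the earlier proof.** The proof in [4] has five main components:

1. a privacy analysis of Poisson binomial noise (Appendices B and C);
2. a chain rule with spoiled bits and hash-dependent leakage (Section 7 and Appendix F);
3. a geometric collision property derived from that rule (Appendix F);
4. a variance bound, giving an inverse-polynomial failure probability (Appendix E);
5. an amplification over bundles of iterations (Appendix D).

We use none of them. A greedy selection that does not involve the hash functions (Lemma 2) replaces the second and third. One recurrence (Lemma 4), supported by routine tail bounds (Lemma 3), replaces the other three. In particular, we never approximate the distribution of the count by a known noise distribution.

## 2 Related Works

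**Privacy of min-hash.** The closest work is [4], whose journal version is [10]. All numbering and comparisons here refer to [4]. We take from it the protocol, the definition of privacy, the sensitivity bound, and the plan of hiding a small shift of the count. Our good iterations are a simplified form of its $\theta$-good iterations.

**Spread sets.** The greedy procedure in Lemma 2 is known. It is a weighted form of the spread approximation of Kupavskii and Zakharov [9], and an analogue for sets of the density-restoring partition of Göös, Pitassi and Watson [6]. Coretti et al. [5] apply a similar decomposition to leakage about a random oracle. We include a full proof.

**Exchangeable pairs.** Comparing a random object with a resampled copy is Stein's method of exchangeable pairs [12]. Chatterjee [3] used it to prove concentration inequalities, and Lemma 4 applies that idea to a likelihood ratio. Grining and Klonowski [7] used Stein's method differently for noiseless privacy. They approximate sums of locally dependent data by a Gaussian and obtain an inverse-polynomial $\delta$.

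## 3 Preliminaries

**Notations.** The security parameter is $\kappa$, and $\lg$ is the binary logarithm. The parties $P_1$ and $P_2$ hold subsets $A$ and $B$ of a finite universe $\mathcal U$. We write $I=A\cap B$, $R=B\setminus A$, $n=|R|$ and $B_{+x^*}=B\cup\{x^*\}$. The sets $A$ and $I$ are fixed; if they are sampled, we condition on them. The secret set $R\subseteq\mathcal U\setminus A$ is random.

**Hash functions.** As in [4], the hash functions $H=(h_1,\dots,h_k)$ have independent uniform values in $[0,1]$, and $H$ is independent of the inputs and the leakage. The protocol uses enough bits of these values to make collisions negligible. The match count is
$$c_H(A,B)=|\{j\in[k]:\min h_j(A)=\min h_j(B)\}|.$$

**Definition 1 (Indistinguishability).** *We write $X\approx_{\epsilon,\delta}Y$ if, for every event $E$, we have $\Pr[X\in E]\le e^\epsilon\Pr[Y\in E]+\delta$, and likewise with $X$ and $Y$ exchanged. The computational version replaces events by polynomial-time tests.*

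**Definition 2 (Computational DDP [1,4]).** *Consider a joint distribution of the inputs and a leakage $Z$. A protocol is computationally $(\epsilon,\delta)$-DDP against $P_1$ if, for every $x^*\in\mathcal U$, the variables*
$$(\mathsf{view}_{P_1}(A,B),I,Z)\quad\text{and}\quad(\mathsf{view}_{P_1}(A,B_{+x^*}),I,Z)$$
*are computationally $(\epsilon,\delta)$-indistinguishable. The view is that of a semi-honest $P_1$, who may make polynomially many additional oracle queries.*

**Secure computation.** We use the standard definition of semi-honest security [11]. An efficient simulator, given a party's input and output, produces a view that is computationally indistinguishable from the real one, for all inputs and auxiliary information.

We also need one tail bound.

**Lemma 1 (Hoeffding [8]).** *If $X$ is a sum of $k$ independent random variables with values in $[0,1]$, then $\Pr[|X-\mathbb EX|>u]\le2e^{-2u^2/k}$ for all $u>0$.*

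## 4 The Protocol and Its Privacy

We recall the protocol of [4], which uses a random oracle $\mathcal O$.

> **Protocol $\pi_{\mathsf{PH}}$**
>
> 1. The parties agree on random prefixes $\mathsf{pre}_1,\dots,\mathsf{pre}_k$ and set $h_j(x)=\mathcal O(\mathsf{pre}_j\|x)$.
> 2. Each party computes the $k$ minima of its own set.
> 3. From these minima they compute $c_H(A,B)$ by a semi-honest secure two-party computation.
>
> **Output:** the count and the prefixes.

**Theorem 1 ([4, Theorem 3]).** *Let $\epsilon>0$ be a constant, $k=\Omega(\kappa\lg\lg\kappa)$ and $n/k^2=\Omega(\kappa)$. Let $|\mathcal U|=n\ell$ with $\ell=\Omega(n^3)$, and let $|I|,|A|=\Theta(n)$. Let $R$ be a uniformly random $n$-subset of $\mathcal U\setminus A$, and let $Z$ be an arbitrary $L$-bit leakage on $R$, where*
$$n\lg\ell-L\ \ge\ \tfrac{8n}{9}\lg\ell+2n.$$
*Then $\pi_{\mathsf{PH}}$ is computationally $(\epsilon,\delta)$-DDP against $P_1$, with $\delta$ negligible in $\kappa$. The same holds against $P_2$ under the symmetric assumptions.*

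**On the hypotheses.** We have made explicit two conventions of [4]. The secret set is disjoint from $A$, as in its Figure 3. Also, $I$ is a constant fraction of $A$, as stated in its informal Theorem 3 and used in its proof.

**Theorem 2.** *Let $|\mathcal U|=n\ell$ with $\ell=\Omega(n^3)$, let $|I|,|A|=\Theta(n)$, and let $k\le n$ be sufficiently large. Let $R$ be a random $n$-subset of $\mathcal U\setminus A$, independent of $H$, such that*
$$\Pr[R=r]\le\ell^{-8n/9}\quad\text{for every }r.\tag{1}$$
*Then, for $B=I\cup R$ and every $x^*\in\mathcal U$,*
$$(H,c_H(A,B))\approx_{\epsilon,\delta}(H,c_H(A,B_{+x^*})),$$
*where $\epsilon=O(k^{-1/12})$ and $\delta=2^{-\Omega(k^{1/4})}$.*

All implicit constants, including the threshold for "sufficiently large", depend only on the constants in the hypotheses.

## 5 DDP of $\pi_{\mathsf{PH}}$: Proof of Theorem 1

We first deduce Theorem 1 from Theorem 2. For large $\kappa$ we have $k\le n$, the bound $O(k^{-1/12})$ is below the given $\epsilon$, and $2^{-\Omega(k^{1/4})}$ is negligible.

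**Leakage.** The number of possible secret sets is
$$\binom{n\ell-|A|}{n}\ge(\ell-|A|/n)^n\ge(\ell/2)^n.$$
Except with probability $2^{-n}$, the leakage takes a value $z$ with $\Pr[Z=z]\ge2^{-L-n}$. For each such $z$ and every $r$, the hypothesis on $L$ gives
$$\Pr[R=r\mid Z=z]\le2^{L+2n}\ell^{-n}\le\ell^{-8n/9}.$$
Apply Theorem 2 conditionally on $Z=z$ and average over $z$. For a negligible $\delta$, this yields
$$(Z,H,c_H(A,B))\approx_{\epsilon,\delta}(Z,H,c_H(A,B_{+x^*})).\tag{2}$$

**From the count to the view.** Discard the negligible events that two prefixes coincide or that truncated hash values of input items collide. Replace the view in Step 3 by its simulation. These changes alter the acceptance probability of any efficient test negligibly.

The resulting view is a randomized function of $H$ and the count: sample the prefixes, answer oracle queries consistently with $H$, and run the simulator. This function is the same for $B$ and $B_{+x^*}$, so applying it preserves (2). Exchanging the roles of the parties gives the claim for $P_2$. $\square$

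## 6 A Spread Subset of the Secret Set

From now on we work under the hypotheses of Theorem 2, and $r$ denotes a set in the support of $R$. The adversary may know many secret items outright. The following lemma selects a large part of $R$ that is hard to guess.

**Lemma 2.** *There is a map $r\mapsto T(r)\subseteq r\setminus\{x^*\}$ such that*

- (a) *$\Pr[S\subseteq T(R)]\le n^{-2|S|}$ for every $S\subseteq\mathcal U$;*
- (b) *$\Pr[|T(R)|<n/10]\le2^{-n}$.*

*Proof.* We define $T$ in rounds. Let $\mathcal F$ be the family of sets $r$ on which it is still undefined. Choose $K\subseteq\mathcal U$ to maximize
$$n^{2|K|}\Pr[R\in\mathcal F_K],\qquad\text{where }\mathcal F_K=\{r\in\mathcal F:K\subseteq r\}.$$
Set $T(r)=r\setminus(K\cup\{x^*\})$ for $r\in\mathcal F_K$, and repeat until $\mathcal F$ is empty. The maximum is positive, so every round makes progress.

For (a), we have in each round
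$$\Pr[R\in\mathcal F_K,\ S\subseteq T(R)]\le n^{-2|S|}\Pr[R\in\mathcal F_K].$$
Indeed, the left side is zero if $S$ meets $K$, and otherwise the inequality follows by comparing $K$ with $K\cup S$. Now sum over the rounds.

For (b), let $m=\lfloor n/9\rfloor\ge n/10$. A round with $|K|<n-m$ gives $|T(r)|\ge m$. In the first round with $|K|\ge n-m$, if there is one, we have $|\mathcal F_K|\le\binom{n\ell}{m}\le(10e\ell)^{n/9}$. Comparing $K$ with $\emptyset$ and using (1), the sets remaining at that time have total probability
$$\Pr[R\in\mathcal F]\le n^{2n}(10e\ell)^{n/9}\ell^{-8n/9}\le(2n^2\ell^{-7/9})^n\le2^{-n},$$
since $\ell^{7/9}=\Omega(n^{7/3})$. $\square$

## 7 Privacy of the Count: Proof of Theorem 2

**The count and its change.** Set $s=\lceil k^{1/4}\rceil$ and $\eta=k^{-1/3}$. For $B=I\cup r$, define
$$V(H,r)=(C,D),\qquad C=c_H(A,B),\qquad D=c_H(A,B_{+x^*})-C.$$
This pair has at most $(k+1)^2$ possible values. Adding an integer to a pair means adding it to the first coordinate. For fixed $H$, let
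$$p_H(v)=\Pr_R[V(H,R)=v].$$
We will show that $p_H$ changes little under a shift by one.

**Good iterations.** Let $t_j=\min h_j(I)$. Call iteration $j$ *good* if
$$t_j=\min h_j(A\cup\{x^*\})\quad\text{and}\quad t_j\le1/n.$$
Say that $x$ *blocks* $j$ if $h_j(x)<t_j$. A good iteration is a match exactly when no item of $r$ blocks it. This holds for both $B$ and $B_{+x^*}$, so good iterations contribute nothing to $D$.

### 7.1 Resampling One Hash Value

Fix $r$ such that $T=T(r)$ has at least $n/10$ items. Sample $H$, and choose $(j,x)\in[k]\times T$ uniformly. If $j$ is good, obtain $H'$ from $H$ by replacing $h_j(x)$ with a fresh uniform value. Otherwise let $H'=H$.

Since $x\notin A\cup\{x^*\}$, neither $t_j$ nor the goodness of $j$ depends on $h_j(x)$. Hence
$$(H,H')\text{ and }(H',H)\text{ have the same distribution.}\tag{3}$$

**Rates of change.** For $\sigma\in\{-1,+1\}$, define
$$w_\sigma=k|T|\cdot\Pr[V(H',r)=V(H,r)+\sigma\mid H].$$
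This is a sum over the pairs $(j,x)$ with $j$ good and $x\in T$. Such a pair contributes

- $t_j$ to $w_{-1}$, if no item of $r$ blocks $j$;
- $1-t_j$ to $w_{+1}$, if $x$ is the only item of $r$ that blocks $j$.

All other contributions are zero. Grouping by $j$ and using $|T|t_j\le1$, we see that each $w_\sigma$ is a sum of $k$ independent variables in $[0,1]$.

By (3), $w_{-1}$ and $w_{+1}$ have the same mean $\mu=\mu(r)$. We claim that
$$\mu=\Omega(k).\tag{4}$$
Let $N=|A\cup r\cup\{x^*\}|=\Theta(n)$. The minimum of $h_j$ over these $N$ items lies in $[\frac1{2n},\frac1n]$ with probability
$$\left(1-\tfrac1{2n}\right)^N-\left(1-\tfrac1n\right)^N=\Omega(1).$$
Independently of its value, it is attained in $I$ with probability $|I|/N=\Omega(1)$. When both events occur, $j$ is good and contributes $|T|t_j\ge1/20$ to $w_{-1}$. This proves (4).

### 7.2 Typical Executions

Call an item $x$ *heavy* for $(H,v)$ if
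$$\Pr_R[x\in R,\ V(H,R)=v]>p_H(v)/k.$$
The left side sums over $x$ to $n\,p_H(v)$, so at most $nk$ items are heavy for $(H,v)$.

**Definition 3 (Typical pair).** *The pair $(H,r)$ is typical if the following hold.*

- (T1) *$|T(r)|\ge n/10$, and $|w_\sigma-\mu|\le\eta\mu$ for both signs $\sigma$.*
- (T2) *Each item of $B_{+x^*}$ minimizes $h_j$ over $B_{+x^*}$ for at most $s$ indices $j$.*
- (T3) *At most $s$ items of $T(r)$ are heavy for $(H,V(H,r))$.*

Adding $x^*$ can affect only the iterations in which it is the minimizer. Thus (T2) implies $|D|\le s$.

**Lemma 3.** *The probability $\delta_0$ that $(H,R)$ is not typical is at most $2^{-\Omega(s)}$.*

*Proof.* By Lemma 2(b), Lemma 1 and (4), condition (T1) fails with probability at most $2^{-n}+4e^{-\Omega(\eta^2k)}$, where $\eta^2k=k^{1/3}$.

For (T2), fix $r$ and let $b=|B_{+x^*}|\ge k$. The $k$ minimizers are independent and uniform, so the failure probability is at most $b\binom ks b^{-s}\le k/s!$.

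For (T3), fix $H$ and $v$, which fixes the heavy items. Since $R$ is independent of $H$, Lemma 2(a) shows that $T(R)$ contains $s$ of them with probability at most $\binom{nk}{s}n^{-2s}\le1/s!$. A union bound over $v$ gives $(k+1)^2/s!$. $\square$

### 7.3 Shifting the Count

**Lemma 4.** *Let $\sigma\in\{-1,+1\}$ and $V=V(H,R)$. Then*
$$\Pr[\,p_H(V+\sigma)\le(1-5\eta)\,p_H(V)\,]\le2^{-\Omega(s)}.$$

*Proof.* Let $\rho_H(v)=p_H(v+\sigma)/p_H(v)$, with $\rho_H(v)=\infty$ if $p_H(v)=0$. Let $F(\lambda)=\Pr[\rho_H(V)\le\lambda]$. We will show that
$$F(\lambda)\le(1-\eta)F(\lambda')+O(\delta_0)\tag{5}$$
whenever $\lambda\ge0$ and $\lambda':=\lambda+3/k\le1-4\eta$. Applying (5) $\lfloor\eta k/3\rfloor$ times, starting from $\lambda=1-5\eta$, then proves the lemma:
$$F(1-5\eta)\le(1-\eta)^{\lfloor\eta k/3\rfloor}+O(\delta_0/\eta)\le2^{-\Omega(s)}.$$

To prove (5), fix $r$ with $|T(r)|\ge n/10$ and run the experiment of Section 7.1. Write $v=V(H,r)$ and $v'=V(H',r)$. We estimate
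$$Q=k|T|\cdot\Pr[\,v'=v+\sigma,\ \rho_{H'}(v)\le\lambda'\,]$$
in two ways.

**Forward direction.** Suppose that $(H,r)$ is typical and $\rho_H(v)\le\lambda$. Consider a resampling that gives $v'=v+\sigma$, at a pair $(j,x)$ with $x$ not heavy for $(H,v)$.

The only effect of this resampling is that $x$ starts blocking $j$ (if $\sigma=-1$) or stops blocking it (if $\sigma=+1$). So for every set in the support of $R$, the value of $V$ either stays fixed or moves by $\sigma$, and it can move only if the set contains $x$. In particular, at most $p_H(v)/k$ of the probability mass leaves $v$, and no other mass enters $v+\sigma$. Therefore
$$\rho_{H'}(v)\le\frac{\lambda+1/k}{1-1/k}\le\lambda'.$$

Such resamplings account for most of $w_\sigma$. A single item contributes at most $k/n\le1$ to $w_{-1}$. It contributes at most $s$ to $w_{+1}$ by (T2), because the only blocker of a good iteration is its minimizer over $B_{+x^*}$. By (T3) and (4), the heavy items together contribute at most $s^2\le\eta\mu$. With (T1), we obtain
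$$Q\ge(1-2\eta)\,\mu\,\Pr_H[(H,r)\text{ typical},\ \rho_H(v)\le\lambda].$$

**Reverse direction.** Exchange $H$ and $H'$ using (3). Then (T1) and the bound $w_{-\sigma}\le k$ give
$$
\begin{aligned}
Q&=k|T|\cdot\Pr[\,v'=v-\sigma,\ \rho_H(v-\sigma)\le\lambda'\,]\\
&=\mathbb E_H\big[w_{-\sigma}\cdot\mathbf 1\{\rho_H(v-\sigma)\le\lambda'\}\big]\\
&\le(1+\eta)\,\mu\,\Pr_H[\rho_H(v-\sigma)\le\lambda']+k\Pr_H[(H,r)\text{ not typical}].
\end{aligned}
$$

**Comparing the two.** Divide both bounds by $\mu=\Omega(k)$ and sum over $r$ with weights $\Pr[R=r]$. Sets with $|T(r)|<n/10$ belong to no typical pair, so
$$(1-2\eta)(F(\lambda)-\delta_0)\le(1+\eta)\Pr[\rho_H(V-\sigma)\le\lambda']+O(\delta_0).$$
Since $p_H$ is the distribution of $V$ given $H$,
$$\Pr[\rho_H(V-\sigma)\le\lambda']=\mathbb E_H\sum_{u:\,\rho_H(u)\le\lambda'}p_H(u+\sigma)\le\lambda'F(\lambda').$$
Finally, $(1+\eta)\lambda'\le1-3\eta\le(1-2\eta)(1-\eta)$, which gives (5). $\square$

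**Completing the proof of Theorem 2.** Let $\alpha=1/(1-5\eta)$, and let $\delta_1=2^{-\Omega(s)}$ be the bound in Lemma 4. Outside a set of pairs $(H,v)$ of probability at most $\delta_1$, we have $p_H(v)\le\alpha\,p_H(v+\sigma)$. Hence, for every event $E$ and both signs,
$$\Pr[(H,V)\in E]\le\alpha\Pr[(H,V-\sigma)\in E]+\delta_1.$$
Apply this at most $s$ times to translates of $E$. For every integer $d$ with $|d|\le s$, we get
$$(H,C,D)\approx_{\epsilon,\delta_2}(H,C+d,D),$$
where $\epsilon=s\ln\alpha=O(k^{-1/12})$ and $\delta_2=s\alpha^s\delta_1$.

Now let $E$ be any event concerning the hash functions and a count. For $|d|\le s$, each of
$$\Pr[(H,C)\in E,\ D=d]\qquad\text{and}\qquad\Pr[(H,C+d)\in E,\ D=d]$$
is at most $e^\epsilon$ times the other, plus $\delta_2$. Sum over these $d$ and use $\Pr[|D|>s]\le\delta_0$. This gives
$$(H,C)\approx_{\epsilon,\delta}(H,C+D),\qquad\delta=(2s+1)\delta_2+\delta_0=2^{-\Omega(k^{1/4})}.$$
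Since $C=c_H(A,B)$ and $C+D=c_H(A,B_{+x^*})$, Theorem 2 follows. $\square$
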